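\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\simp}{\;\Leftrightarrow\;}
\newcommand{\com}{\;\mid\;}
\newcommand{\CT}{\ensuremath{\mathcal{CT}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\app}{\mathit{append}}

\begin{document}

\title{Misbehaving Without Failing: Deciding the Existence of Equational Non-Termination Witnesses for Linear Recursive Rules over Finite Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A recursive rule in Constraint Handling Rules (CHR) can feed its own guard with the constraints of its body and so run forever. Fr\"uhwirth's misbehavior theorem detects this when it is given a suitable invariant. It does not say how to find the invariant, nor whether the resulting goal runs forever or merely fails. We call the invariant a witness if the goal runs forever.

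We consider linear recursive simplification rules whose built-in constraints are equations over finite terms. Invariants are existentially quantified conjunctions of such equations. We give a condition on the rule alone that is necessary and sufficient for a witness to exist. Deciding it is NP-complete, and a witness can be computed, although the smallest one may be exponentially large. The same holds for any given cycle of mutually recursive linear rules.

If the length of the cycle is not given, the problem is undecidable, even for repetitions of one rule. It is also undecidable whether one such rule terminates on all goals with a single user-defined constraint.
\end{abstract}

\section{Introduction}

A proof of non-termination has to describe an infinite computation by finite means. The usual means is an invariant, a property of states that enables the next step and survives it. Checking an invariant is often routine. The difficulty is to find one, or to know that there is none.

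We study this problem for Constraint Handling Rules (CHR)~\cite{book}. A rule has a guard, which must already follow from the current state, and a body, whose constraints are added to the state. The two can interact as follows.

\begin{example}\label{ex:intro}
The recursive rule for list concatenation is
\[\app(X,Y,Z)\simp X{=}\cons(U,X')\com Z{=}\cons(U,Z')\land\app(X',Y,Z').\]
For the goal $\app(X,Y,Z)\land X{=}\cons(U,Z)$ from~\cite{behave}, the guard holds with $X'{=}Z$. The body turns $Z$, and thus $X'$, into a list cell. The recursive goal is then a renamed copy of the original one.

So the rule reads the list cell that it wrote one step earlier. With $d$ cells between $X$ and $Z$, it reads what it wrote $d$ steps earlier. In larger rules such delays depend on one another, and a non-terminating goal has to get all of them right.
\end{example}

The main theorem of Fr\"uhwirth~\cite[Theorem~2]{behave} concerns a linear direct recursive rule $H\simp C\com B_{bi}\land B_{ud}$ and a built-in constraint $Q$. Let primes mark a fresh copy with variables $\bar x$. If the constraint theory implies
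\begin{equation}\label{eq:old}
\exists(Q\land C\land B_{bi})\ \land\ \forall\bigl(Q\land C\land B_{bi}\to\exists\bar x\,(B_{ud}{=}H'\land Q'\land C')\bigr),
\end{equation}
then the goal $H\land C\land Q$ fails or does not terminate. That paper asks how $Q$ can be found and expects this problem to be undecidable. It also asks for a converse, for most general choices of $Q$, and for other forms of recursion.

For equations over finite terms, we remove the parameter $Q$ from the hypothesis and the alternative of failure from the conclusion. Our condition holds exactly when there is some equational $Q$ on the head variables that satisfies~(\ref{eq:old}) and whose goal does not fail. It is NP-complete, and it applies to any given cycle of linear rules. We also show that no decidable condition characterizes all non-terminating rules of this kind. We do not settle the search for $Q$ when failing goals count as well, or when further built-in predicates are allowed.

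\medskip
\noindent{\bf Related Work.}
Condition~(\ref{eq:old}) extends a criterion from~\cite{devil}. It is a relative of recurrent sets~\cite{gupta} and closed recurrence sets~\cite{chen}. Payet and Mesnard~\cite{payet} give a sufficient criterion for binary constraint logic programs, where constraints are only added and never tested for entailment.

The closest decidability results concern the two extreme cases of our problem. A rule without guard is a binary Horn clause. Whether such a clause has a non-terminating goal can be decided with weighted graphs, as shown by Devienne~\cite{devienne}; see also~\cite{deschreye}. A rule without built-in constraints or new variables in its body is a rewrite rule applied at the root. Our problem is then semi-unification of two terms, which is polynomial~\cite{kapur}. In both cases the rule itself dictates the equations to be solved. They are also given in advance in schematic unification~\cite{cerna}. With both guard and body, the goal chooses which output feeds which input and with what delay, so the equations are unknown.

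We take from Devienne the use of shifted variables and of a weighted graph for the occurs check. Devienne, Leb\`egue and Routier~\cite{dlr} proved that halting of a binary Horn clause on a \emph{given} goal is undecidable. Our reductions borrow their device of tying lists together in the goal, but have to cope with \emph{all} goals.

Recent results on numerical loops concern different constraint theories. Termination of linear constraint loops is decidable over the reals~\cite{kowreal} and undecidable over the integers~\cite{kowint}. The existence of polyhedral invariants is undecidable for programs over linear arithmetic~\cite{monniaux}.

\medskip
\noindent{\bf Overview of the paper.}
Section~2 defines cycles of rules and their witnesses. Section~3 restates witnesses as assumptions about the past of a computation, for any constraint theory. Section~4 shows that over finite terms a few equations between variables suffice as assumptions. It then proves the main theorem and the undecidability theorem. Section~5 concludes.

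\section{Preliminaries}

\subsection{Rules and Computations}

Fix a constraint theory $\CT$ that includes syntactic equality. A \emph{constraint} is a conjunction of atomic built-in constraints in which some variables may be existentially quantified. We identify conjunctions with finite sets and write $\models$ for entailment in $\CT$. An infinite set is \emph{satisfiable} if all its finite subsets are. It \emph{entails} a constraint if some finite subset does, and it entails a set if it entails every member.

A \emph{linear rule} has the form
\[p(\bar X)\simp C\com B\land q(\bar Y).\]
Here $p$ and $q$ are user-defined, and $C$ and $B$ are conjunctions of atomic built-in constraints. Each of $\bar X$ and $\bar Y$ is a tuple of distinct variables. This is no restriction, since terms in the head can be moved to the guard $C$ and terms in the call to the body $B$.

A \emph{goal} $p(\bar t)\land G$ consists of one user-defined constraint and a built-in \emph{store} $G$. Existential variables of a store are treated as fresh variables. The goal is \emph{failed} if $G$ is not satisfiable. Otherwise a fresh copy of the rule applies if $G$ entails $\bar X{=}\bar t\land C$, with the variables of the copy existentially quantified. The result is
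\[q(\bar Y)\land G\land\bar X{=}\bar t\land C\land B.\]
This is the semantics of~\cite{behave}. A goal \emph{diverges} if its computation is infinite. Otherwise it \emph{terminates}, possibly by failure.

\subsection{Cycles and Witnesses}

A \emph{cycle} is an explicitly listed sequence $r_0,\dots,r_{k-1}$ of linear rules in which $r_i$ has head predicate $p_i$ and calls $p_{(i+1)\bmod k}$. The rules are applied in this order, again and again. Direct recursion is the case $k=1$. We write $r^k$ for the cycle that lists the same rule $k$ times.

We unroll the cycle in both directions. For each $n\in\mathbb Z$ take a copy of $r_{n\bmod k}$ with its own set $V_n$ of variables, and mark its parts by the index $n$. Put
\[A_n=\{\bar X_n{=}\bar Y_{n-1}\}\cup C_n,\qquad R_n=A_n\cup B_n.\]
In $\exists A_n$ all variables except $\bar Y_{n-1}$ are quantified. Expressions such as $V_{<n}$, $R_{<n}$ and $R_{[a,b)}$ denote unions over the indicated indices. The \emph{shift} $\tau$ is the renaming that maps copy $n$ to copy $n+k$, for all $n$. The \emph{orbit} of a variable $x$ is $\{\tau^jx:j\in\mathbb Z\}$.

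Every goal for $p_0$ can be written as $p_0(\bar Y_{-1})\land G$, where $G$ has no variables from $V_{\ge0}$. After $n$ steps its store is $G\cup R_{[0,n)}$. The next step is possible if and only if this store is satisfiable and entails $\exists A_n$.

For a constraint $Q$ on the arguments of $p_0$ and a multiple $n$ of $k$, let $Q_n$ denote $Q(\bar Y_{n-1})$.

\begin{definition}\rm
The constraint $Q$ is \emph{inductive} if
\[Q_0\cup R_{[0,n)}\models\exists A_n\quad(0\le n<k)\qquad\text{and}\qquad Q_0\cup R_{[0,k)}\models Q_k.\]
It is a \emph{witness} if, in addition, the goal $p_0(\bar Y_{-1})\land Q_0$ diverges.
\end{definition}

Let $k=1$. Every witness satisfies~(\ref{eq:old}). Conversely, suppose that $Q$ satisfies~(\ref{eq:old}) and shares only head variables with the rule.\footnote{Some such restriction is needed. For the rule $p(X)\simp X{=}a\com p(Y)$, the constraint $Y{=}a$ satisfies~(\ref{eq:old}). But its goal stops after one step, because the rule is applied with a fresh $Y$.} Then the projection of $Q\land C$ onto the head variables is inductive. So a rule has a witness exactly when the misbehavior theorem applies to a goal that diverges.

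\section{A Basic Condition for Non-Termination}

A witness describes the current arguments, and this description may be long. It can be much shorter to say how the variables of earlier steps were related. We therefore imagine that the computation has been running forever.

Let $S$ be a finite set of additional \emph{static} variables, with $\tau s=s$ for $s\in S$. For a set $L$ of constraints put $L^-=\bigcup_{j\le0}\tau^jL$.

\begin{definition}\rm
A set $L$ of constraints with free variables in $V_{<0}\cup S$ is a \emph{history} if
\begin{description}
\item[(H1)] $L^-\cup R_{<n}\models\exists A_n$ for $0\le n<k$,
\item[(H2)] $L^-\cup R_{<k}\models\tau L$,
\item[(H3)] $L^-\cup R_{<0}$ is satisfiable.
\end{description}
\end{definition}

Condition (H3) is equivalent to satisfiability of $\bigcup_{j\in\mathbb Z}\tau^j(L\cup R_{[0,k)})$, since every finite subset of this set can be shifted into $L^-\cup R_{<0}$.

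The first theorem is elementary. It adapts induction over several steps~\cite{sheeran} to our setting. For $k=1$ and $w=0$ it gives back the misbehavior theorem.

\begin{theorem}\label{th:basic}\rm
Let $\CT$ be arbitrary, and let $L$ be a finite set of constraints over $V_{<0}\cup S$ that satisfies (H1) and (H2). Choose $w\ge0$ so large that both conditions still hold when $L^-\cup R_{<0}$ is replaced by its finite part
\[W=R_{[-wk,0)}\cup\bigcup_{-w\le j\le0}\tau^jL.\]
If (H3) holds, the goal $p_0(\bar Y_{-1})\land W$ diverges, and the projection of $W$ onto $\bar Y_{-1}$ is a witness. If (H3) does not hold, the goal fails.

Conversely, if $Q$ is a witness, then $\{Q_0\}$ is a history.
\end{theorem}

\begin{proof}
We have $\tau W\subseteq W\cup\tau L\cup R_{[0,k)}$, so $W\cup R_{[0,k)}\models\tau W$. By shifting and induction, the store $W\cup R_{[0,n)}$ entails $\tau^jW$ for $0\le jk\le n$, and it entails $\exists A_n$. The computation can therefore end only by failure.

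Every store can be shifted into $L^-\cup R_{<0}$. Conversely, every finite subset of $L^-\cup R_{<0}$ has a shift that is entailed by some store. So all stores are satisfiable if and only if (H3) holds. Since $W$ shares at most $\bar Y_{-1}$ with $R_{\ge0}$, its projection is inductive and gives a goal with the same behavior.

For the converse, (H1) and (H2) hold for $L=\{Q_0\}$ with $w=0$. The goal diverges, so (H3) holds by the first part. \qed
\end{proof}

\begin{example}
For $\app$ and $d\ge1$, let $L=\{X'_{-1}{=}Z_{-d}\}$. The set $R_{-d}$ contains $Z_{-d}{=}\cons(U_{-d},Z'_{-d})$, which gives (H1). Together with $R_0$ we obtain $X'_0{=}Z'_{-d}{=}Z_{1-d}$, which is (H2). For (H3), solve any finite part by letting the variables $Z_n=X_{n+d}$ be successive tails of one long list of equal elements. With $w=d$, the witness says that $X$ consists of $d$ list cells followed by $Z$.

There is no most general equational witness. By anti-unification, an equational constraint that follows from each of the witnesses for $d=1$ and $d=2$ already follows from $\exists U,X'\,(X{=}\cons(U,X'))$. With that constraint the computation stops after one step.
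\end{example}

\section{The Main Condition for Non-Termination}

From now on $\CT$ is the theory of finite terms, with infinitely many function symbols of every arity, and equality is the only built-in predicate. Theorem~\ref{th:basic} puts no bound on the size of a history. We will show that one equation for each variable of the cycle is enough. What remains unknown are the distances between the steps that these equations relate, and they are governed by linear inequalities.

A set of equations is \emph{flat} if it consists of \emph{variable equations} $x{=}y$ and of \emph{cells} $x{=}f(\bar y)$. Here $x$ and $y$ are variables and $\bar y$ is a possibly empty tuple of variables. A flat set is \emph{rooted} at $\bar Y$ if each of its variables can be reached from $\bar Y$ by crossing variable equations and by passing from the left side of a cell to one of its arguments.

We assume that all rules are flat and that each $A_n$ is rooted at $\bar Y_{n-1}$. This can be arranged in polynomial time. Introduce variables for subterms, and solve each guard by unification with sharing. If a guard is unsatisfiable, there is no witness. Otherwise the part of the solved guard that is unreachable from the head is satisfiable for all values of the reachable variables, and we move it to the body. The witnesses do not change. We write
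\[m=|V_{[0,k)}|\]
for the number of variables of the resulting cycle.

\subsection{Lemmata}

Let $\Gamma$ be flat and possibly infinite. Its \emph{closure} is the least equivalence $\sim$ on variables that contains its variable equations and satisfies
\[x\sim x'\quad\Longleftrightarrow\quad\bar y\sim\bar y'\]
for all cells $x{=}f(\bar y)$ and $x'{=}f(\bar y')$ of $\Gamma$ with the same symbol. The direction from left to right is \emph{decomposition}, and the other is \emph{congruence}.

Following Paterson and Wegman~\cite{pw}, we call an equivalence \emph{valid} for $\Gamma$ if
\begin{description}
\item[(V1)] it contains the variable equations of $\Gamma$,
\item[(V2)] cells with equivalent left sides have the same symbol and equivalent arguments (we say that such cells \emph{coincide}),
\item[(V3)] the graph on its classes, with arcs from the left side of each cell to its arguments, has no cycle.
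\end{description}
The first lemma collects standard facts about unification.

\begin{lemma}\label{lem:unif}\rm
Let $\Gamma$ be flat with closure $\sim$.
\begin{enumerate}
\item[(a)] $\Gamma$ is satisfiable if and only if some equivalence is valid for it. In that case $\sim$ is valid, and $\Gamma\models x{=}y$ if and only if $x\sim y$.
\item[(b)] Let $\Gamma$ be satisfiable. Let $A$ be finite, flat and rooted at $\bar Y$, with its other variables $\bar z$ fresh. Then $\Gamma\models\exists\bar z\,A$ if and only if there is a \emph{match} of $A$ in $\Gamma$. This is a map $\mu$ from variables to variables that fixes $\bar Y$, such that $\mu x\sim\mu y$ for each variable equation $x{=}y$ of $A$, and each cell $x{=}f(\bar y)$ of $A$ has a partner $x'{=}f(\bar y')$ in $\Gamma$ with $\mu x\sim x'$ and $\mu\bar y\sim\bar y'$.

The values of $\mu$ can be chosen in $\bar Y$ and in the partner cells. Moreover, $\Gamma\cup A\models z{=}\mu z$ for each variable $z$ of $A$.
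\end{enumerate}
\end{lemma}

\begin{proof}
The closure of $\Gamma$ is the union of the closures of its finite subsets, so it suffices to treat finite $\Gamma$. A valid equivalence gives a solution: assign distinct new constants to the classes without a left side, and evaluate the other classes bottom-up. Conversely, every solution is constant on the classes of $\sim$, so $\sim$ is valid if a solution exists.

In the solution built from $\sim$, distinct classes have distinct values, by congruence and induction on depth. Every subterm of a value is again a value. If $x{=}y$ or $\exists\bar z\,A$ holds in this solution, we can therefore read off $x\sim y$ or a match. The converse implications are immediate. The last two claims follow by induction along the paths from $\bar Y$. \qed
\end{proof}

We will twice consider increasing flat sets $\Gamma_n$, $n\in\mathbb Z$, with $\tau\Gamma_n=\Gamma_{n+k}$. Let $\sim_n$ be their closures and $\sim$ the union of these. Then $\tau$ maps $\sim_n$ onto $\sim_{n+k}$. Hence $\sim$ is invariant under $\tau$ and $\tau^{-1}$, and for every $n$
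\begin{equation}\label{eq:shift}
\begin{aligned}
x\sim_ny&\ \text{ implies }\ \tau^{-j}x\sim_n\tau^{-j}y\ \text{ for all }j\ge0,\\
x\sim y&\ \text{ implies }\ \tau^{-j}x\sim_n\tau^{-j}y\ \text{ for all large }j.
\end{aligned}
\end{equation}

The next three lemmata turn a witness into a small history. We begin by removing all function symbols contributed by the witness.

\begin{lemma}\label{lem:cells}\rm
A cycle with a witness has a possibly infinite history that consists of variable equations, with $S=\emptyset$.
\end{lemma}

\begin{proof}
Take the witness $Q$ flat and rooted. For each multiple $i$ of $k$, let $\tilde Q_i$ be $Q_i$ without quantifiers, on its own fresh local variables. Extend $\tau$ so that $\tau\tilde Q_i=\tilde Q_{i+k}$. Put
\[\Gamma_n=R_{<n}\cup\bigcup_{i\le n,\ k\mid i}\tilde Q_i,\]
and define $\sim_n$ and $\sim$ as above. By Theorem~\ref{th:basic}, the union of the $\Gamma_n$ is satisfiable. Let $E_n$ be the set of equations $x{=}y$ with $x,y\in V_{<n}$ and $x\sim_ny$. We show for each $n$ that
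\begin{equation}\label{eq:claim}
E_n\cup R_{<n}\models\exists A_n\qquad\text{and}\qquad E_n\cup R_{\le n}\models E_{n+1}.
\end{equation}
Since $E_0^-=E_0$ and $\tau E_0=E_k$, it follows that $E_0$ is a history.

\medskip
{\bf Foreign Cells.}
Fix $n$. Call a cell of $\Gamma_n$ \emph{foreign} if it does not coincide under $\sim_n$ with a cell of $R_{<n}$. Consider a foreign cell with left side $x$. It lies in some $\tilde Q_i$ with $i\le n$. As $\tilde Q_{i-k}\cup R_{[i-k,i)}\models Q_i$, Lemma~\ref{lem:unif}(b) shows that it coincides under $\sim_n$ with a cell of $\tilde Q_{i-k}\cup R_{[i-k,i)}$. That cell is foreign too, so it lies in $\tilde Q_{i-k}$.

Repeating the argument gives coinciding cells in $\tilde Q_i,\tilde Q_{i-k},\tilde Q_{i-2k},\dots$. Since $Q$ is finite, two of them are shifts of each other. So $x\sim_nx'\sim_n\tau^{-p}x'$ for some $x'$ and $p>0$. By~(\ref{eq:shift}), $x\sim_n\tau^{-jp}x$ for all $j\ge0$. This has two consequences.
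\begin{description}
\item[(F1)] A foreign cell does not coincide under $\sim$ with a cell of any $R_i$. For if $y$ were the left side of such a cell, then $x\sim_n\tau^{-jp}x\sim_n\tau^{-jp}y$ for large $j$, and the last variable is a left side in $R_{<n}$.
\item[(F2)] Foreign cells that coincide under $\sim$ also coincide under $\sim_n$. To see this, shift both left sides back by a large common multiple of their numbers $p$.
\end{description}

{\bf First Claim of~(\ref{eq:claim}).}
As $Q$ is inductive, $A_n$ has a match in $\Gamma_n$. Each cell of $A_n$ coincides with its partner under $\sim$, so by (F1) no partner is foreign. We may thus choose all partners in $R_{<n}$ and all values of the match in $V_{<n}$. This is a match in $E_n\cup R_{<n}$.

\medskip
{\bf Second Claim of~(\ref{eq:claim}).}
Let $\approx$ be the closure of $E_n\cup R_{\le n}$, and let $\equiv$ be the equivalence generated by $\approx$ and $\sim_n$. It is contained in $\sim$. The relation $\approx$ is trivial outside $V_{\le n}$, and it contains the restriction of $\sim_n$ to $V_{\le n}$. Hence $\equiv$ agrees with $\approx$ on $V_{\le n}$.

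We check decomposition and congruence for $\equiv$ on two cells of $\Gamma_n\cup R_n$ with the same symbol. If neither is foreign, both coincide under $\sim_n$ with cells of $R_{\le n}$, and the two properties are inherited from $\approx$. Now let one be foreign, and suppose that $\equiv$ relates their left sides or all their arguments. Then they coincide under $\sim$. By (F1) both are foreign. By (F2) they coincide under $\sim_n$, so $\equiv$ relates both their left sides and their arguments.

Thus $\equiv$ contains the closure of $\Gamma_n\cup R_n$. The set $\Gamma_{n+1}$ adds at most $\tilde Q_{n+1}$. In that case $Q_{n+1}$ is already entailed and its local variables are fresh, so no new equation on $V_{\le n}$ follows. Therefore $\approx$ contains $E_{n+1}$. \qed
\end{proof}

For a history $E$ of variable equations, $\sim_n$ will from now on denote the closure of $R_{<n}\cup\bigcup_{jk\le n}\tau^jE$, and $\sim$ the union of these closures. A variable $x$ is \emph{periodic} if $x\sim\tau^px$ for some $p>0$. The history is \emph{normal} if every periodic variable is equivalent under $\sim$ to exactly one static variable.

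Periods would lead to divisibility constraints between unknown numbers. The next lemma collapses all periods to one.

\begin{lemma}\label{lem:normal}\rm
A cycle with a witness has a normal history of variable equations with $|S|\le m$.
\end{lemma}

\begin{proof}
Start with the history $E$ of Lemma~\ref{lem:cells}. Suppose that $x$ is periodic and not equivalent to a static variable. By~(\ref{eq:shift}) we may replace $x$ by a shift such that $x\in V_{<0}$ and $x\sim_0\tau^{-p}x$, where $p>0$. Add to $E$ the equation $x{=}s$ with a new static variable $s$. We claim that the result is a history.

Condition (H1) is retained. For (H2), note that $\tau x\sim_k\tau^{1-p}x$. By (H2) for $E$, this equality follows from $E^-\cup R_{<k}$. The equation $\tau^{1-p}x{=}s$ is a non-positive shift of the new equation. So $\tau x{=}s$ follows.

For (H3), let $u\sim'v$ if $u\sim v$, or if $u$ is periodic and $\tau^ju\sim v$ for some $j\in\mathbb Z$. Put $s$ into the class of $x$. The periodic variables are closed under $\sim$ and under shifts, so $\sim'$ is an equivalence. We show that it is valid for all shifts of the rules and of the new history. Condition (V1) is clear.

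If a cell has a periodic left side, then its arguments are periodic, by decomposition with a shift of that cell. Consider cells with left sides $u$ and $v$, where $u$ is periodic and $\tau^ju\sim v$. The $j$-th shift of the first cell coincides with the second under $\sim$. So the symbols agree and the arguments are related by $\sim'$. This proves (V2).

A cycle of $\sim'$-classes without periodic variables is a cycle of $\sim$-classes, which is impossible. In any other cycle all classes are periodic. By shifting its cells one after the other, we obtain a non-empty path of $\sim$-classes from a periodic variable $u$ to some $\tau^ju$. If $u\sim\tau^qu$ with $q>0$, then $q$ shifted copies of this path form a cycle of $\sim$-classes. This proves (V3).

Each such extension makes one more orbit equivalent to a static variable, so the process ends after at most $m$ extensions. Finally, if $s\sim s'$ for distinct static variables, then $s\sim_ns'$ for all $n$ by~(\ref{eq:shift}). We may therefore replace $s'$ by $s$ without changing the equalities entailed between the remaining variables. \qed
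\end{proof}

The following lemma is the key step. As in a union-find structure, a variable ceases to represent its class at most once, and one pointer records this event. Since the relations are compatible with the shift, one pointer serves a whole orbit.

\begin{lemma}\label{lem:small}\rm
For every normal history $E$ there is a history $L$ of at most $m$ variable equations with the same relations $\sim_n$. Any two variables related by $\sim_0$ are connected by a path of at most $2m$ equations of $L^-$. Moreover, the classes of $\sim$ have representatives $\hat x$ with $\widehat{\tau x}=\tau\hat x$ for all $x$ and $\hat s=s$ for static $s$.
\end{lemma}

\begin{proof}
Order the variables as follows. Static variables come first. The others are ordered by the index of their copy and then by their position in the rule. The shift preserves this order.

If $x\sim_n\tau^{-p}x$ with $p>0$, then $x\sim s$ for a static $s$. By~(\ref{eq:shift}), $x\sim_n\tau^{-jp}x\sim_ns$ for large $j$. So a class of $\sim_n$ or of $\sim$ either contains exactly one static variable, or contains none and meets each orbit at most once. In both cases it has a least element. Let $\hat x$ be the least element of the $\sim$-class of $x$.

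For $x\ne\hat x$, let $t(x)$ be the least integer $j$ such that $x$ is not least in its $\sim_{jk}$-class. It exists, because a variable of $V_i$ is alone in its $\sim_n$-class for $n\le i$. Let $\pi x$ be the least element of the $\sim_{t(x)k}$-class of $x$. For $x=\hat x$ put $t(x)=\infty$. Then $t(\tau x)=t(x)+1$, and $\pi$ commutes with $\tau$. Define
\[L=\{x{=}\pi x:\ t(x)=0\},\qquad\text{so that}\qquad L^-=\{x{=}\pi x:\ t(x)\le0\}.\]
The set $L$ has at most one equation for each of the $m$ non-static orbits. Its variables lie in $V_{<0}\cup S$, and $\sim_0$ contains $L^-$.

Start at any variable and follow $\pi$ as long as $t\le0$. Each move leads to a smaller variable with a strictly larger value of $t$. Within an orbit on which $t$ is finite, smaller variables have smaller values of $t$. So no orbit is visited twice, and after at most $m$ moves we reach a variable with $t>0$. It is the least element of the $\sim_0$-class. This proves the claim on paths.

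In particular, $L^-\cup R_{<0}$ and $E^-\cup R_{<0}$ entail each other, and so do their shifts. Hence $L$ has the same relations $\sim_n$ as $E$ and inherits (H1) and (H3). By (H2) for $E$, the set $L^-\cup R_{<k}$ entails all pairs of $\sim_k$, and these include $\tau L$. \qed
\end{proof}

The last lemma is needed for the lower bounds. It says that a guard cannot consume forever what the body does not produce.

\begin{lemma}\label{lem:origin}\rm
Let a goal with flat store $G$ diverge, and consider the closure of $G\cup R_{\ge0}$. Every guard cell coincides with a cell of $G$ or of an earlier body. Hence, among guard cells with pairwise inequivalent left sides, all but finitely many coincide with cells of earlier bodies.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:unif}(b), a cell of $A_n$ coincides with a cell of $G\cup R_{[0,n)}$. If that is a guard cell, use induction on $n$. The second claim holds because $G$ is finite. \qed
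\end{proof}

\subsection{Main Witness Theorem}

Our main condition asks for a small history together with a short proof that it is one. Write each variable as $\tau^iv$, with \emph{name} $v\in V_{[0,k)}\cup S$ and \emph{exponent} $i\in\mathbb Z$. Shifted equations are written in the same way.

\begin{definition}\rm
A \emph{certificate} consists of a set $S$ of at most $m$ static variables, a set $L$ of at most $m$ variable equations over $V_{<0}\cup S$, and the data below. Two variables are \emph{joined in} a set of variable equations if the certificate lists a path between them of at most $5m^2$ of these equations.
\begin{description}
\item[(C1)] A list $D$ of at most $m$ variable equations, with prefixes $\emptyset=D_0\subseteq\dots\subseteq D_k=D$. Each entry of $D_n$ belongs to $R_{<n}$, or follows by one decomposition or congruence step from two listed cells of $R_{<n}$. The premises of the step are joined in $L^-$ and the earlier entries. The sides of each equation of $\tau L$ are joined in $L^-\cup D$.
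\item[(C2)] For each $0\le n<k$, a match of $A_n$ with partner cells from $R_{<n}$, in which all pairs required to be equivalent are joined in $L^-\cup D_n$.
\item[(C3)] A variable $\hat v$ for each name $v$, with $\hat s=s$ for $s\in S$. With $\widehat{\tau^iv}=\tau^i\hat v$, the equivalence $\hat x=\hat y$ is valid for $\bigcup_{j\in\mathbb Z}\tau^j(L\cup R_{[0,k)})$.
\end{description}
\end{definition}

\begin{theorem}\label{th:main}\rm
For a cycle of linear rules over finite terms, normalized as above and with $m$ variables, the following are equivalent.
\begin{enumerate}
\item The cycle has a witness.
\item It has a history that consists of at most $m$ variable equations.
\item It has a certificate.
\end{enumerate}
Deciding these conditions is NP-complete, and it is NP-hard already for a single rule. If they hold, a witness, and thus a diverging goal, can be computed in exponential time.
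\end{theorem}

\begin{proof}
{\bf Soundness.}
In a certificate, $L^-\cup R_{<n}$ entails $D_n$. So (C1) gives (H2), and (C2) gives (H1). Condition (C3) gives (H3) by Lemma~\ref{lem:unif}(a). Thus 3 implies 2, and 2 implies 1 by Theorem~\ref{th:basic}.

\medskip
{\bf Completeness.}
Given a witness, take $S$, $L$ and the representatives $\hat x$ from Lemmata~\ref{lem:normal} and~\ref{lem:small}. Then (C3) holds by (H3) and Lemma~\ref{lem:unif}(a). For $0\le n\le k$, the relation $\sim_n$ is the closure of $L^-\cup R_{<n}$; for $n=k$ this uses (H2).

We build $D$ in stages $n=1,\dots,k$. At stage $n$, the equivalence generated by $L^-\cup D$ is contained in $\sim_n$. As long as it is smaller, it misses a variable equation of $R_{<n}$, or the conclusion of a decomposition or congruence step whose premises it contains. Append the missing pair to $D$. Let $D_n$ be the list at the end of the stage.

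By Lemma~\ref{lem:small}, $\sim_0$ is generated as an equivalence by $L^-$. By shifting, $\sim_k$ is generated by $L^-\cup\tau L$. Suppose that $\tau L$ touches $c$ classes of $\sim_0$. These form at least $c-m$ classes of $\sim_k$, and all other classes are unchanged. Each entry of $D$ merges two classes and stays within $\sim_k$. So $D$ receives at most $m$ entries in total.

Two variables that are equivalent at some point of this process are connected by at most $m$ entries of $D$ and $m+1$ paths in $L^-$. Each of these paths needs at most $2m$ equations, and $m+2m(m+1)\le5m^2$. This gives (C1). With (H1) and Lemma~\ref{lem:unif}(b) it also gives (C2). Thus 1 implies 3.

\medskip
{\bf Membership in NP.}
Guess all of a certificate except for the exponents. This is a polynomial amount of data. We express what remains as a system of linear inequalities in the exponents, and reject a guess if names or symbols do not fit.

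Two variables are identical if their names agree and, unless the name is static, their exponents agree. For $v\in V_a$, we have $\tau^iv\in V_{<n}$ if and only if $a+ik<n$, and likewise for equations of $R_{<n}$. A member of $L^-$ is given by an equation of $L$ and a number $j\le0$, which is added to the exponents of its sides. So (C1), (C2) and (V1) are linear conditions.

For (V2), take two cells $x{=}f(\bar y)$ and $x'{=}f'(\bar y')$ of $R_{[0,k)}$, possibly the same, such that $\hat x$ and $\hat x'$ have the same name. We need $f=f'$, and $\tau^j\hat y_l=\hat y'_l$ for all argument positions $l$ and all $j$ with $\tau^j\hat x=\hat x'$. If the name is not static, $j$ is a difference of two exponents, and the condition is linear. If it is static, $j$ is arbitrary, and the condition says that $\hat y_l$ and $\hat y'_l$ are the same static variable.

For (V3), form a finite graph on the names. For each cell $x{=}f(\bar y)$ of $R_{[0,k)}$ and each $l$, draw an arc from the name of $\hat x$ to that of $\hat y_l$. Its weight is the exponent of $\hat y_l$ minus that of $\hat x$, or $0$ if $\hat y_l$ is static. By (V2), arcs from static names lead to static names. Hence (V3) holds if and only if no non-empty closed walk has weight $0$.

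This is the case if and only if each strongly connected component has a sign $\varepsilon=\pm1$ such that all its simple cycles have non-zero weight of that sign. Indeed, closed walks decompose into simple cycles. Conversely, cycles of both signs in one component give closed walks through a common vertex with weights $a>0$ and $-b<0$. Then $b$ rounds of the first and $a$ rounds of the second have total weight $0$.

The components depend only on the guessed names, and each has at most $m$ vertices. Guess their signs, introduce an integer unknown $\phi(v)$ for each name, and require
\[m\,\varepsilon\,c+\phi(v')-\phi(v)\ge1\]
for each arc $v\to v'$ of weight $c$ inside a component with sign $\varepsilon$. Summing along a cycle shows that this is sufficient. It is also necessary. If the sign condition holds, the costs $m\varepsilon c-1$ have no negative cycle, and $-\phi$ can be the least cost of a path from a fixed vertex of the component.

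We have obtained a linear system of polynomial size. If such a system has an integer solution, it has one of polynomial bit size~\cite{papa}. So the problem is in NP, and exhaustive search finds a certificate in exponential time. The exponents in this certificate bound the number $w$ in Theorem~\ref{th:basic}, which then yields a witness of at most exponential size.

\medskip
{\bf NP-Hardness.}
We reduce from 3-colorability of graphs. The rule has an argument $X_e$ for each edge $e=(u,v)$, and an argument $P_{ab}$ for each of the six pairs of distinct colors. It has a local variable $Z_u$ for each vertex:
\[p(\bar X,\bar P)\simp\bigwedge_{e=(u,v)}X_e{=}f(Z_u,Z_v,X'_e)\com\bigwedge_{a\ne b}P_{ab}{=}f(a,b,P'_{ab})\land p(\bar X',\bar P').\]
Given a proper coloring, let $Q$ contain $X_e{=}f(a,b,P_{ab})$ for each edge $e$ whose ends have colors $a$ and $b$. The guard holds, and one step reproduces the goal up to renaming. So $Q$ is a witness.

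Conversely, let some goal diverge. For each $e$, the successive copies of $X_e$ are pairwise inequivalent by (V3). By Lemma~\ref{lem:origin}, at a late enough step all guard cells coincide with body cells. The variables $Z_u$ of this step then give a proper coloring. \qed
\end{proof}

The next example shows that the exponential size cannot be avoided. In particular, membership in NP cannot be shown by guessing $Q$ itself.

\begin{example}
Consider a rule with arguments $N$ and $F_j,K_j$ for $1\le j\le l$. Its recursive call has arguments $s(N)$ and $F'_j,K'_j$. The guard consists of the equations $F_j{=}f_j(U_j,Z_j,F'_j)$. The body consists of the equations $K_j{=}f_j(N,U_j,K'_j)$ and, for $j<l$, $Z_j{=}U_{j+1}$.

In an infinite computation, Lemma~\ref{lem:origin} and decomposition give delays $d_j\ge1$ with $F_{j,n+d_j}=K_{j,n}$ for all large $n$. Hence $U_{j,n}=N_{n-d_j}$ and $Z_{j,n}=N_{n-2d_j}$ for large $n$. The $N_n$ are pairwise different, so $d_{j+1}=2d_j$. For large $n$, the first $n$ guard cells with symbol $f_l$ are pairwise different, and only the first $n-d_l$ body cells with this symbol can coincide with them. So the goal has at least $d_l\ge2^{l-1}$ cells.

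A witness does exist. With $d_j=2^{j-1}$, the $l$ equations $F'_{j,-1}{=}K_{j,-d_j}$ satisfy (H1) and (H2) as for $\app$. The equalities above, taken for all $n$ and together with the variable equations of the rules, generate a valid equivalence.
\end{example}

A rule can have a diverging goal without having an equational witness.

\begin{example}
The rule
\[\mathit{double}(X,Y)\simp X{=}s(X')\com Y{=}s(s(Y'))\land\mathit{double}(X',Y')\]
diverges on $\mathit{double}(s(Z),s(Z))$. In~\cite{behave} this goal is handled with the additional predicate $\ge$. Equations alone do not suffice, even for the $k$-fold repetition of the rule.

Indeed, suppose that there is a history of variable equations. The guard cells are pairwise different by (V3), so (H1) makes $X_0$ equivalent to the left side $y$ of a body cell. By shifting, $X_k\sim\tau y$. But the rules entail $X_0{=}s^k(X_k)$ and $y{=}s^{2k}(\tau y)$. This contradicts (H3).
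\end{example}

\subsection{Undecidability Theorem}

Theorem~\ref{th:main} can be applied to $r,r^2,r^3,\dots$ in turn. We show that one cannot know when to give up. More generally, no sound and decidable condition for non-termination covers all these cycles.

\begin{theorem}\label{th:undec}\rm
Consider linear direct recursive rules $r$ over finite terms, and goals with one user-defined constraint. No decidable set of rules contains every $r$ for which some $r^k$ has a witness and excludes every $r$ that terminates on all goals. In particular, both properties are undecidable.
\end{theorem}

\begin{proof}
A tile is a tuple $(w,e,s,n)$ of west, east, south and north colors. In a tiling of $\mathbb Z^2$, adjacent tiles agree on their common side. We use the theorem of Gurevich and Koryakov~\cite{gk}, see also~\cite[Section~3.1]{bgg}: no decidable set separates the finite tile sets with a doubly periodic tiling from those with no tiling.

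\medskip
{\bf The Rule.}
Given a tile set $\T$, let $\T'$ consist of $\T$ and of the \emph{sheared} tiles
\[(w,\ c,\ (s,e),\ (n,c))\]
for all $(w,e,s,n)\in\T$ and all colors $c$ of $\T$. Pairs count as new colors. In a tiling by $\T'$, each column is entirely plain or entirely sheared. A sheared tile shows on its east side the original east color of the tile above it. Restoring the original tiles and sliding the columns vertically therefore gives a tiling by $\T$.

Regard colors as constants. For $a\in\T'$, let $h(a,P)$ abbreviate the term with the four colors of $a$ and $P$ as arguments. Let $\bar P$ list one variable $P_a$ for each $a\in\T'$. The rule $r$ is
\[\begin{array}{l}
p(\mathit{We},F,K,I,J)\simp\\[2pt]
\qquad F{=}f(T,\bar P,F')\ \land\ T{=}h(\mathit{We},\mathit{Ea},\mathit{So},\mathit{No},T')\ \land\ I{=}g(\mathit{So},I')\com\\[2pt]
\qquad K{=}f(T',\bar P',K')\ \land\ \bigwedge_{a\in\T'}P_a{=}h(a,P'_a)\ \land\ J{=}g(\mathit{No},J')\ \land\\[2pt]
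\qquad p(\mathit{Ea},F',K',I',J').
\end{array}\]

{\bf A Diverging Goal Gives a Tiling.}
Work in the closure of the stores of an infinite computation. The variables $F_n$ are pairwise inequivalent by (V3). By Lemma~\ref{lem:origin}, some $F_{b+d}$ equals $K_b$ with $d\ge1$. Decomposition gives $F_{n+d}=K_n$ and $T_{n+d}=T'_n$ for all $n\ge b$. In the same way there is $d'\ge1$ with $\mathit{So}_{n+d'}=\mathit{No}_n$ for all large $n$. Also $\mathit{We}_{n+1}=\mathit{Ea}_n$.

For $n\ge b$, the variable $T_{n+d}$ is an argument of $T_n$. So within each residue class modulo $d$, these $T_n$ are pairwise inequivalent. By Lemma~\ref{lem:origin}, for all large $n$ the cell of $T_n$ coincides with a body cell. Its four colors thus form a tile $a_n\in\T'$. For large $n_0$, the map $(x,y)\mapsto a_{n_0+x+d'y}$ tiles the quadrant $\mathbb N^2$. By compactness $\T'$ tiles the plane, and hence so does $\T$.

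\medskip
{\bf A Periodic Tiling Gives a Witness.}
Let $\theta$ be a tiling by $\T$ with period $N$ in both directions. For $0\le x<N-1$ put $a_{x+Ny}=\theta(x,y)$. Let $a_{N-1+Ny}$ be the sheared version of $\theta(N-1,y)$ in which $c$ is the east color of $\theta(N-1,y+1)$. Then, for all $i$, the tile $a_{i+1}$ fits to the east of $a_i$, the tile $a_{i+N}$ fits to the north of $a_i$, and $a_{i+N^2}=a_i$.

Let $Q^i$ be the following satisfiable constraint on the arguments of $p$.
\begin{itemize}
\item $\mathit{We}$ is the west color of $a_i$.
\item $F$ is a chain of $N^2$ cells with symbol $f$ that ends in $K$. For $0\le j<N^2$, cell $j$ has its own fresh tuple $\bar P$, and its first argument is $h(a,P_a)$ with $a=a_{i+j}$.
\item $I$ is a chain of $N$ cells with symbol $g$ that ends in $J$. It holds the south colors of $a_i,\dots,a_{i+N-1}$.
\end{itemize}
Under $Q^i$ the guard holds, with the colors of $a=a_i$ and with $T'=P_a$. The body binds the distinct unbound variables $K$, $J$ and $\bar P$. It appends to the first chain a cell with the fresh tuple $\bar P'$ and first argument $h(a,P'_a)$, where $a=a_{i+N^2}$. It appends to the second chain the north color of $a_i$, which is the south color of $a_{i+N}$. So the projection of the new store onto the arguments of the call is exactly $Q^{i+1}$. As $Q^{N^2}=Q^0$, the constraint $Q^0$ is a witness for $r^{N^2}$.

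A decidable set as in the theorem would therefore separate the two classes of tile sets. \qed
\end{proof}

\section{Conclusions}

For equations over finite terms, the invariant in the misbehavior theorem need not be supplied, and failure can be excluded from its conclusion. A given cycle of linear rules has an equational witness exactly when it has a history with at most one equation per variable. This is an NP-complete property, although every witness may be exponentially large and a most general witness need not exist. Once the length of the cycle is left open, the question is undecidable. So is termination of a single rule on all goals with one user-defined constraint.

\medskip
\noindent{\bf Future Work.}
We have not decided whether a rule has some equational $Q$ that satisfies~(\ref{eq:old}) when its goal is allowed to fail after the first step. Our lemmata use satisfiability of the entire unrolled computation, so they do not apply there.

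The rule for $\mathit{double}$ writes faster than it reads. It would be useful to have a class of invariants that captures such different rates and for which existence remains decidable. It is also natural to ask whether small histories exist when terms are combined with order or difference constraints.

\begin{thebibliography}{99}

\bibitem{bgg}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
\newblock {\em The Classical Decision Problem}. Springer, 1997.

\bibitem{cerna}
D.~M. Cerna.
\newblock Schematic unification. arXiv:2306.09152, 2023.

\bibitem{chen}
H.-Y. Chen, B.~Cook, C.~Fuhs, K.~Nimkar, and P.~O'Hearn.
\newblock Proving nontermination via safety. In {\em TACAS}, pages 156--171. Springer, 2014.

\bibitem{deschreye}
D.~De~Schreye, K.~Verschaetse, and M.~Bruynooghe.
\newblock A practical technique for detecting non-terminating queries for a restricted class of Horn clauses, using directed, weighted graphs. In {\em ICLP}, pages 649--663. MIT Press, 1990.

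\bibitem{devienne}
P.~Devienne.
\newblock Weighted graphs: a tool for studying the halting problem and time complexity in term rewriting systems and logic programming. {\em Theoretical Computer Science}, 75:157--215, 1990.

\bibitem{dlr}
P.~Devienne, P.~Leb\`egue, and J.-C. Routier.
\newblock Halting problem of one binary Horn clause is undecidable. In {\em STACS}, pages 48--57. Springer, 1993.

\bibitem{book}
T.~Fr\"uhwirth.
\newblock {\em Constraint Handling Rules}. Cambridge University Press, 2009.

\bibitem{devil}
T.~Fr\"uhwirth.
\newblock A devil's advocate against termination of direct recursion. In {\em PPDP}, pages 103--113. ACM, 2015.

\bibitem{behave}
T.~Fr\"uhwirth.
\newblock Why can't you behave? Non-termination analysis of direct recursive rules with constraints. In {\em RuleML}, pages 208--222. Springer, 2016. Full version: arXiv:1701.02648.

\bibitem{gupta}
A.~Gupta, T.~A. Henzinger, R.~Majumdar, A.~Rybalchenko, and R.-G. Xu.
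\newblock Proving non-termination. In {\em POPL}, pages 147--158. ACM, 2008.

\bibitem{gk}
Y.~Gurevich and I.~O. Koryakov.
\newblock A remark on Berger's paper on the domino problem. {\em Siberian Mathematical Journal}, 13:319--321, 1972.

\bibitem{kapur}
D.~Kapur, D.~Musser, P.~Narendran, and J.~Stillman.
\newblock Semi-unification. {\em Theoretical Computer Science}, 81:169--187, 1991.

\bibitem{kowreal}
T.~Karimov, J.~Ouaknine, and J.~Worrell.
\newblock Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770.

\bibitem{kowint}
T.~Karimov, J.~Ouaknine, and J.~Worrell.
\newblock Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275.

\bibitem{monniaux}
D.~Monniaux.
\newblock The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

\bibitem{papa}
C.~H. Papadimitriou.
\newblock On the complexity of integer programming. {\em Journal of the ACM}, 28(4):765--768, 1981.

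\bibitem{pw}
M.~S. Paterson and M.~N. Wegman.
\newblock Linear unification. {\em Journal of Computer and System Sciences}, 16(2):158--167, 1978.

\bibitem{payet}
\'E.~Payet and F.~Mesnard.
\newblock A non-termination criterion for binary constraint logic programs. {\em Theory and Practice of Logic Programming}, 9(2):145--164, 2009.

\bibitem{sheeran}
M.~Sheeran, S.~Singh, and G.~St{\aa}lmarck.
\newblock Checking safety properties using induction and a SAT-solver. In {\em FMCAD}. Springer, 2000.

\end{thebibliography}

\end{document}
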